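# Finding a Favorite Tuple with Few Disappointments

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A database system can find a user's favorite tuple by repeatedly showing a few tuples and asking for the best one. Xie, Wong and Lall call such a system *strongly truthful* if it shows only tuples of the database, so that the user never chooses something that does not exist. With three or more attributes, their worst-case guarantee is linear in the database size $n$.

We determine how far this guarantee improves if artificial tuples may be shown freely but may be *picked* at most $w$ times. We assume a fixed number $d\ge3$ of real-valued attributes, a linear utility function and error-free answers. Algorithms may be randomized but must always return an exact favorite.

Let $m=\lfloor (d-1)/2\rfloor$ and $0\le w\le\log_2 n$. We construct a database on which every algorithm displays $\Omega((w+1)\,n^{m/(m+w)})$ tuples in expectation to some user. We match this bound on every database, with questions of any size when $d\le4$ and with questions of size $O(n^{m/(m+w)})$ when $d\ge5$. A second construction shows that large questions cannot always be avoided: with pairwise questions, the worst-case cost remains $\Omega(n)$ whenever $w<\lfloor d/3\rfloor$. It becomes polynomially sublinear once $w\ge d-2$.

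**CCS CONCEPTS:** Information systems → Data analytics.

**KEYWORDS:** regret minimization; user interaction; truthfulness; lower bounds

## 1 INTRODUCTION

Choosing a tuple from a large database means weighing several attributes against each other. Suppose that Bob wants to rent an apartment and cares about rent, area and commuting time. He cannot write down his weights, but he can point at the best apartment in a short list. *Interactive regret minimization* [16] uses a sequence of such answers to find a tuple that is best, or nearly best, for him.

The algorithm of [16] invents the tuples that it shows. Xie, Wong and Lall [19] object that a user who is drawn to an invented tuple will be disappointed to learn that it does not exist. Their *strongly truthful* algorithms show only true tuples. With $s$ tuples per question, they find the exact favorite in $O(\log_s n)$ rounds when $d=2$. For $d\ge3$, their worst-case bound is $O(n/s)$ rounds and their lower bound is $\Omega(\log_s n)$.

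The two extremes are essentially understood. A construction of Kane, Lovett, Moran and Zhang [12] can be adapted to show that true tuples alone need linear effort. With unrestricted artificial tuples, $O(\log n)$ questions suffice in fixed dimension [11, 15].

In this paper, we study what lies between them. An invented apartment that Bob passes over raises no false hope, while one that he picks does. We call the latter event a *disappointment*, and we ask: *how much effort is needed if no user may be disappointed more than $w$ times?* For example, with four attributes, we show that a single disappointment lowers the effort from $\Theta(n)$ to $\Theta(\sqrt n)$, and a second one to $\Theta(n^{1/3})$.

**Contributions.** Fix $d\ge3$ and let $m=\lfloor(d-1)/2\rfloor$. Effort is the expected number of tuples displayed by an algorithm that always returns an exact favorite, on a worst-case database and user.

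- We prove a lower bound of $\Omega((w+1)n^{m/(m+w)})$ for all $w\le\log_2n$ and all question sizes.
- We match it with every question size for $d\le4$, and with questions of size $O(n^{m/(m+w)})$ for every $d$.
- We prove that pairwise questions need effort $\Omega(n)$ if $w<\lfloor d/3\rfloor$, and only $n^{1-\Omega(1)}$ if $w\ge d-2$.
- We also settle a stricter budget. If only $k$ rounds may *contain* artificial tuples, for fixed $k$, the optimal expected number of rounds is $\Theta(1+n/s^{1+k/m})$ for every $s$.

These results count questions and tuples, and we make no claim about running time. The hard databases use high-precision values, so our lower bounds do not apply to a fixed positive regret ratio.

**Organization.** Section 2 reviews earlier work. Section 3 defines the problem and states the lower bounds. Section 4 treats three and four dimensions, Section 5 treats all dimensions, and Section 6 concludes. Appendix A lists the published results that we use, and Appendix B contains the proofs.

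## 2 RELATED WORK

Interactive regret minimization was introduced in [16], and strong truthfulness in [19]. Later work accepts any of the top-$k$ tuples [18], tolerates unreliable answers [4] or handles very many attributes [13]. To our knowledge, no earlier work bounds the effort in terms of how often an artificial tuple is picked.

[12] proved that labeling $n$ points in $\mathbb R^3$ by an unknown halfspace can take $\Omega(n)$ label and comparison queries. Their idea is to make all hard hypotheses order the points identically. Lemma 3.5 borrows this idea, and we do not claim the linear bound for strongly truthful algorithms as new. [6] carried the upper bounds of [12] over to optimization. Both papers give logarithmic bounds for data of bounded precision, which explains why our examples need high precision.

Searching with a limited number of answers of one kind is the egg-dropping problem (see, e.g., [1]). Counting the faces of a polytope to bound linear decision trees is due to Yao and Rivest [20]. Our first lower bound combines these two counting arguments with the idea of [12]. Our second lower bound needs a different argument, because it exceeds the first.

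Our algorithms use Clarkson's sampling with bottom-vertex triangulations [5], the sampling lemma of [10], the Dobkin–Kirkpatrick hierarchy [8], quasi-uniform nets [3, 17] and the slab method [9]. Existing point location methods [11, 15] treat the two answers to a query alike and do not limit the number of answers of either kind.

## 3 PROBLEM DEFINITION

The input is a set $D\subset(0,1]^d$ of $n$ tuples, known to the algorithm. Throughout, $d\ge3$ is fixed and $m=\lfloor(d-1)/2\rfloor$. Hidden constants depend only on $d$ and on parameters declared fixed.

### 3.1 Terminologies

A user is an unknown vector $u$ in $\Delta=\{u\in\mathbb R_+^d:\sum_iu[i]=1\}$. Positive multiples of $u$ denote the same user. A *favorite* of $u$ is a tuple of $D$ maximizing the utility $u\cdot p$. A tuple of $\mathbb R^d_+$ is *true* if it is in $D$ and *artificial* otherwise.

In each round, the algorithm displays a *question* of at least 2 and at most $s$ distinct tuples. The user picks the one of highest utility, breaking ties toward the lexicographically largest tuple. The sequence of questions and answers is a *run*.

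A deterministic algorithm must return a favorite for every user. This is Maximum Utility Point Determination in [19]. A randomized algorithm is a distribution over deterministic ones. Its *cost* on $D$ is the maximum over users of the expected number of tuples displayed, counted with repetition. The cost divided by $s$ is a lower bound on the worst-case expected number of rounds.

For small $\eta>0$, the user $u_\eta=u+(\eta,\eta^2,\dots,\eta^d)$ ranks a given finite set of tuples as $u$ does, but without ties. It also avoids any given finite set of hyperplanes through the origin. On a given database, our algorithms can use only finitely many tuples and hyperplanes. When analyzing them, we may therefore assume that $u$ has no ties and lies on none of these hyperplanes.

### 3.2 Truthfulness with a Budget

**Definition 3.1.** A *disappointment* is a round in which an artificial tuple is picked. An algorithm is *$w$-truthful* if it causes at most $w$ disappointments, for every user and every outcome of its random choices.

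Every strongly truthful algorithm is 0-truthful. Our notion differs from weak truthfulness [19], which constrains only the best tuple of the whole interaction.

*Example 3.2.* Let $u=(0.5,0.3,0.2)$, and let $p=(0.6,0.6,0.6)$ be true. Against the artificial tuple $(0.5,0.7,0.6)$, the user picks $p$, and we learn $u[1]\ge u[2]$ at no charge. Against the artificial tuple $(0.6,0.7,0.5)$, the tuple $p$ loses. We learn $u[2]\ge u[3]$ and spend one disappointment. □

### 3.3 Interactive Framework

Our algorithms use three operations.

1. **Scan.** We find the best of $r$ true tuples by showing the current winner with up to $s-1$ new ones. This takes $O(1+r/s)$ rounds and displays at most $2r$ tuples.
2. **Test.** Given a true tuple $p$ and up to $s-1$ nonzero vectors $g$, we show $p$ with the tuples $p+\lambda g$. For small $\lambda>0$, these are positive and artificial. Either $p$ is picked and $u\cdot g<0$ for all these $g$, or we spend a disappointment and obtain one $g$ with $u\cdot g>0$.
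3. **Locate.** Given a $(d-1)$-dimensional polytope $K\subseteq\Delta$ containing $u$, we find the simplex containing $u$ in the following triangulation.

Let $v(F)$ be the lexicographically smallest point of a face $F$. The *bottom-vertex triangulation* of $K$ has one simplex $\mathrm{Conv}\{v(F_0),\dots,v(F_{d-1})\}$ for each chain $K=F_0\supset\dots\supset F_{d-1}$ in which $F_{j+1}$ is a facet of $F_j$ not containing $v(F_j)$.

**Lemma 3.3.** *If this triangulation has $t\le s$ simplices, Locate takes at most one question, of size $t$.*

We keep a candidate set $C$ containing a favorite, initially $D$, and work in *phases*. A phase finds a tuple $p\in C$ and a finite set $A\subset\Delta$ with $u\in\mathrm{Conv}(A)$. It then replaces $C$ by
$$\mathrm{Prune}(C,p,A)=\{p\}\cup\{q\in C: v\cdot q>v\cdot p\text{ for some }v\in A\}.$$
This is the hyperplane pruning of [19]. It is safe because no deleted tuple is better than $p$. After the last phase, we scan $C$ and return the winner.

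Suppose that each phase leaves at most $1+|C|/(2\rho)$ candidates in expectation, where $\rho\ge1$. By induction, after $j$ phases,
$$\mathbb E|C|\le 2+n/\rho^{\,j}.\tag{1}$$
We write $P(p,S)=\{v\in\Delta: v\cdot p\ge v\cdot q\text{ for all }q\in S\}$.

### 3.4 Lower Bounds

**Theorem 3.4.** *For every sufficiently large $n$, there is a database of $n$ tuples with the following property. For every $0\le w\le\log_2n$ and every question size, each $w$-truthful algorithm has cost $\Omega((w+1)\,n^{m/(m+w)})$ on it.*

The first step is to make true tuples uninformative about a chosen set of users.

**Lemma 3.5.** *Let $U$ be a finite set of users, and let $h_1,\dots,h_{n-1}\in\mathbb R^d$ satisfy $u\cdot h_t>0$ for all $u\in U$ and all $t$. There is a database $\{p_0,\dots,p_{n-1}\}$ such that:*

*(a) every $u\in U$ has $u\cdot p_0>u\cdot p_1>\dots>u\cdot p_{n-1}$;*

*(b) $p_0$ is a favorite of an arbitrary user $v$ if and only if $v\cdot h_t\ge0$ for all $t$;*

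*(c) under any deterministic $w$-truthful algorithm, the users in $U$ produce at most $\sum_{j\le w}\binom Nj$ distinct runs that display at most $N$ tuples.*

Intuitively, we let the users who favor $p_0$ form a polytope with $\Omega(n^m)$ vertices, and we place one user of $U$ near each vertex. A run with $N$ tuples can serve only $O(N^m)$ of these users, and there are only about $N^w$ runs. Hence $N^{m+w}$ must be of order at least $n^m$.

Small questions face a further obstacle.

**Theorem 3.6.** *Fix $w\ge0$ and let $b=\lfloor d/3\rfloor$. For every sufficiently large $n$, there is a database of $n$ tuples on which, for every $s\ge2$, each $w$-truthful algorithm with question size at most $s$ has cost*
$$\Omega\big((n/s^w)^{1/(\lfloor w/b\rfloor+1)}\big).$$
*In particular, the cost is $\Omega(n)$ if $s$ is constant and $w<\lfloor d/3\rfloor$.*

Here we hide $b$ independent search problems in $b$ blocks of three attributes. The user weights the blocks on random, widely separated scales. A comparison is then decided by a single block, so one disappointment gives substantial help in only one block.

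## 4 ALGORITHM IN THREE AND FOUR DIMENSIONS

When $d\le4$, we have $m=1$ and $\Delta$ has dimension at most three. A phase of our algorithm PEEL has two parts. It first uses true tuples to confine $u$ to a polytope $K$ in which every user prefers only few candidates to $p$. It then removes vertices of $K$ in layers, testing that $u$ is still inside. The first failed test confines $u$ to the convex hull of at most 12 vertices.

Below, $r$ is a parameter and $c_0$ is the constant of Fact A.3.

**Algorithm 1: One phase of PEEL**

1. If $|C|\le2c_0r$, scan $C$, keep only the winner and end the phase.
2. Scan a uniformly random subset of $C$ of size $2c_0r$. Let $p$ be the winner.
3. Apply Fact A.3 with depth $|C|/r$ to the halfspaces $\{v:v\cdot q>v\cdot p\}$, $q\in C\setminus\{p\}$. Let $Y$ be the set of selected tuples $q$.
4. Scan $Y\cup\{p\}$. If $p$ loses, delete it from $C$ and go to Step 1. Otherwise set $K\leftarrow P(p,Y)$.
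5. While $K$ has $\nu>\max\{40,s/2\}$ vertices:
   - Remove at least $\nu/30$ pairwise non-adjacent vertices of degree at most 11, keeping the convex hull $K'$ of the remaining vertices full-dimensional.
   - Test the facet inequalities of $K'$, up to $s-1$ per round, so that an artificial pick means a violation.
   - At the first violation, let $A$ consist of the vertex of $K$ beyond that facet and its neighbors in $K$, and go to Step 7. If there is none, set $K\leftarrow K'$.
6. If $K$ has at most 40 vertices, let $A$ be its vertex set. Otherwise locate $u$ in $K$, and let $A$ be the vertex set of the simplex found.
7. Set $C\leftarrow\mathrm{Prune}(C,p,A)$.

**Theorem 4.1.** *Let $d\in\{3,4\}$, $s\ge2$ and $w\ge0$. With $w$ phases and $r=\lceil80n^{1/(w+1)}\rceil$, PEEL is $w$-truthful and has cost $O((w+1)n^{1/(w+1)})$. Its expected number of rounds is $O((w+1)(1+n^{1/(w+1)}/s))$.*

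By Theorem 3.4, this cost is optimal for every $s$ and every $w\le\log_2n$. For fixed $w$, so is the number of rounds.

## 5 D-DIMENSIONAL ALGORITHMS

In higher dimensions, a polytope need not have vertices of small degree. We therefore work with a triangulation throughout.

### 5.1 Information Maintenance

**Algorithm 2: One phase in $d$ dimensions**

1. Scan a uniformly random $S\subseteq C$ of size $\min\{r,|C|\}$. Let $p$ be the winner.
2. Find the simplex $\sigma$ containing $u$ in the bottom-vertex triangulation of $P(p,S)$.
3. Set $C\leftarrow\mathrm{Prune}(C,p,A)$, where $A$ is the vertex set of $\sigma$.

**Lemma 5.1.** *The triangulation has $O(r^m)$ simplices, and the phase leaves at most $1+d^2|C|/r$ candidates in expectation.*

### 5.2 The LIFT Algorithm

LIFT performs Step 2 with the single question of Lemma 3.3.

**Theorem 5.2.** *For every $d\ge3$ and $w\ge0$, LIFT with $w$ phases and $r=\lceil2d^2n^{1/(m+w)}\rceil$ is $w$-truthful. It uses questions of size $O(n^{m/(m+w)})$ and has cost $O((w+1)n^{m/(m+w)})$.*

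Thus, when the question size is unrestricted and $w\le\log_2n$, the optimal worst-case cost is
$$\Theta\big((w+1)\,n^{m/(m+w)}\big).$$
LIFT is also optimal, for every question size, when we charge for merely showing artificial tuples.

**Theorem 5.3.** *Fix $k\ge0$, and let $s\ge2$ be arbitrary. If at most $k$ rounds may contain artificial tuples, the optimal worst-case expected number of rounds is $\Theta(1+n/s^{1+k/m})$.*

### 5.3 The SLAB Algorithm

SLAB performs Step 2 with pairwise tests. It handles one coordinate at a time and spends at most $d-2$ disappointments per phase.

**Theorem 5.4.** *Let $\kappa=m2^{d-3}$ and $j=\lfloor w/(d-2)\rfloor$. With $j$ phases and $r=\lceil 2d^2n^{1/(\kappa+j)}\rceil$, SLAB is $w$-truthful, asks only pairwise questions and has cost $O((j+1)n^{\kappa/(\kappa+j)})$.*

**Comparison.** Table 1 shows the optimal worst-case cost when the budget is one. Charging for picks rather than for appearances changes the exponent already for $d=3$. The question size changes it for every $d\ge6$.

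| Budget and question size | $d=3,4$ | $d\ge6$ |
|---|---|---|
| one round with artificial tuples, pairwise | $\Theta(n)$ | $\Theta(n)$ |
| one disappointment, pairwise | $\Theta(\sqrt n)$ | $\Theta(n)$ |
| one disappointment, unrestricted size | $\Theta(\sqrt n)$ | $\Theta(n^{m/(m+1)})$ |

Table 1: Optimal Cost with a Budget of One

## 6 CONCLUSION

We have determined, up to constant factors in every fixed dimension $d\ge3$, how many tuples must be displayed to find a favorite with at most $w\le\log_2 n$ disappointments. For $d\ge5$, the matching algorithm relies on questions of size $O(n^{m/(m+w)})$.

For pairwise questions with $d\ge5$, our bounds do not match in general. They show that the optimal exponent of $n$ is of order $1/w$, and that the smallest budget permitting sublinear cost lies between $\lfloor d/3\rfloor$ and $d-2$. The exact exponent and the exact threshold remain open.

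## A CITED RESULTS

**Fact A.1** ([2, 14, 21]). A $(d-1)$-dimensional polytope with at most $t$ facets has $O(t^m)$ vertices, and indeed $O(t^m)$ maximal chains of faces. For $t\ge d$, the polar of the $(d-1)$-dimensional cyclic polytope on $t$ points has $t$ facets and $\Omega(t^m)$ vertices.

**Fact A.2** ([7, Section 4.3]). The bottom-vertex triangulation of a polytope $K$ is a pulling triangulation and hence regular. That is, there are affine functions $f_\sigma$, one per full-dimensional simplex, such that $f_\sigma$ is strictly larger than all the others on the interior of $\sigma$.

**Fact A.3** ([3], refining [17]). There is an absolute integer constant $c_0\ge1$ with the following property. For every finite family of halfspaces in $\mathbb R^2$ or $\mathbb R^3$ and every depth $t\ge1$, there is a random subfamily that contains each member with probability at most $c_0/t$ and always covers every point lying in at least $t$ members.

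**Fact A.4** (see [21]). A polytope of dimension two or three with $\nu$ vertices has a planar graph and at most $2\nu$ facets. In any polytope, a vertex that does not maximize a linear function has a better neighbor, and the vertices in an open halfspace induce a connected subgraph.

## B REMAINING PROOFS

Since $\sum_iv[i]=1$ on $\Delta$, every affine function on $\Delta$ has the form $v\mapsto v\cdot g$. We use this freely.

**Proof of Lemma 3.3.** If $t=1$, no question is needed. Otherwise, write the functions of Fact A.2 as $f_\sigma(v)=v\cdot z_\sigma$. Display the tuples $p+\lambda z_\sigma$, where $p\in D$ and $\lambda>0$ is small. The user picks the tuple of the simplex containing $u$. □

**Proof of Lemma 3.5.** Choose $B$ larger than $(u\cdot h_t)/(u\cdot h_{t+1})$ for all $u\in U$ and all $t$. Let $p_0=(\frac12,\dots,\frac12)$ and $p_t=p_0-\lambda B^th_t$, with $\lambda>0$ so small that all tuples lie in $(0,1)^d$. Then (a) and (b) are immediate.

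For (c), number the displayed tuples of a run consecutively. By (a), a user in $U$ who picks a true tuple picks the displayed one of smallest index. By induction on the rounds, the run is therefore determined by the set of positions of its artificial picks. This is a subset of $\{1,\dots,N\}$ of size at most $w$. □

If every attribute must have maximum 1, as in [19], divide each attribute by its maximum and rescale the weights inversely. This changes no answer.

**Proof of Theorem 3.4.** By Fact A.1, the relative interior of $\Delta$ contains a $(d-1)$-dimensional polytope $P$ with $n-1$ facets and $\Omega(n^m)$ vertices. Write its facet inequalities as $x\cdot h_t\ge0$.

For each vertex $v$, choose a linear function $\ell_v$ whose unique minimum on $P$ is at $v$. For small $\delta>0$, the caps
$$Z_v=\{x\in P:\ell_v(x)\le\ell_v(v)+\delta\}$$
are pairwise disjoint. Choose $u_v\in Z_v$ in the relative interior of $P$. Apply Lemma 3.5 to $U=\{u_v\}$.

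*Claim. A complete run of a deterministic algorithm that displays at most $N$ tuples is shared by $O((N+d)^m)$ users of $U$.*

Let $u\in U$ produce the run. The output is then $p_0$. Let $\mathcal R$ be the set of $x\in\Delta$ with $x\cdot(z-q)\ge0$ whenever $z$ was picked over $q$ in the run. For small $\eta$, the user $u_\eta$, rescaled into $\Delta$, satisfies all these inequalities strictly. So $\mathcal R$ is a $(d-1)$-dimensional polytope with at most $N+d$ facets.

For any $x\in\mathcal R$, all points of the segment from $u_\eta$ to $x$, except possibly $x$, also satisfy the inequalities strictly. These users produce the same run and receive $p_0$, so they lie in $P$ by Lemma 3.5(b). As $P$ is closed, $\mathcal R\subseteq P$.

If $u_v$ produces the run, then $u_v\in\mathcal R$, so a vertex of $\mathcal R$ minimizing $\ell_v$ lies in $Z_v$. The caps are disjoint, and $\mathcal R$ has $O((N+d)^m)$ vertices by Fact A.1. This proves the claim.

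Now take a randomized algorithm of cost $N_0$. Some deterministic algorithm in its distribution displays at most $N_0$ tuples on average over $U$. It displays at most $\lfloor2N_0\rfloor$ tuples to at least half of $U$. Put $N=\lfloor2N_0\rfloor+d$. The claim and Lemma 3.5(c) give, for a constant $0<c\le1$,
$$N^m\sum_{j\le w}\binom Nj\ge c\,n^m.\tag{2}$$

- If $w=0$, then $N=\Omega(n)$.
- If $1\le w\le N$, the sum is at most $(eN/w)^w$. Hence $N\ge c\,n^{m/(m+w)}(w/e)^{w/(m+w)}$. The last factor is at least $e^{-m-1}w$, because $w^{m/(m+w)}\le e^m$.
- If $w>N$, the sum is $2^N$, so $N=\Omega(\log n)$. Then $w=\Theta(\log n)$, and $(w+1)n^{m/(m+w)}=O(\log n)=O(N)$.

In every case $N=\Omega((w+1)n^{m/(m+w)})$. No tuple is a favorite of all users, so $N_0\ge2$ and $N=O(N_0)$. □

**Proof of Theorem 3.6.**

*The database.* Let $\ell=\lfloor(n-1)/b\rfloor$, and let $y_i=(1,i,i^2)$ for $1\le i\le\ell$. Any three of these vectors are linearly independent. By compactness, there is $\gamma\in(0,1)$ such that each $x\in\mathbb R^3$ satisfies
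$$|x\cdot y_i|<\gamma\|x\|_1$$
for at most two indices $i$. We say that $x$ *probes* these indices. The zero vector probes none.

Let $g_t=(t^2+\gamma/4,\,-2t,\,1)$ for $1\le t\le\ell$, and let $y_i'=y_i-(0,0,\gamma/2)$. Then
$$g_t\cdot y_i=(i-t)^2+\gamma/4>0,\qquad g_i\cdot y_i'=-\gamma/4<0.\tag{3}$$

Split the first $3b$ attributes into $b$ blocks of three, and write $x^{(j)}$ for block $j$ of $x\in\mathbb R^d$. Put $\Gamma=2b\ell^2/\gamma$, $M=2\Gamma^2$ and $L=4b^2n^2(n+1)^w$. Consider the random user
$$u=(M^{a_1}y_{i_1},\dots,M^{a_b}y_{i_b},0,\dots,0),$$
where all $i_j\in\{1,\dots,\ell\}$ and $a_j\in\{1,\dots,L\}$ are independent and uniform. Let $U$ be the set of its possible values.

Let $h_1,\dots,h_{n-1}$ list, with repetitions if needed, all vectors that equal some $g_t$ in one block and vanish elsewhere. By (3), Lemma 3.5 applies and gives the database.

*Good users.* Take an algorithm of cost $N_0$ and put $N=\lfloor2N_0\rfloor$. As before, $N_0\ge2$. We may assume $N\le n$. Fix a deterministic algorithm in the distribution whose run is *short*, meaning that it displays at most $N$ tuples, with probability at least $1/2$ over $u$.

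Let $X$ be the set of differences of two tuples displayed together in a short run of some user in $U$. By Lemma 3.5(c), $|X|\le(n+1)^wn^2$. For $x\in X$, the value $u\cdot x$ is the sum of the *terms*
$$T_j(x)=M^{a_j}\,x^{(j)}\cdot y_{i_j}.$$
Call $u$ *good* if its run is short and, for every $x\in X$, any two nonzero terms differ in absolute value by a factor greater than $\Gamma$.

Fix $x$, two blocks $j\ne j'$ and all variables except $a_j$. As $M>\Gamma^2$, at most one value of $a_j$ violates the condition for this pair of terms. Hence $u$ is good with probability at least $1/2-|X|b^2/L\ge1/4$.

Let $u$ be good and $x\in X$. If some term is nonzero, the block whose term has the largest absolute value is *dominant* for $x$. Suppose that $x^{(j)}$ does not probe $i_j$, so that $|T_j(x)|\ge\gamma M^{a_j}\|x^{(j)}\|_1$. Counting zero as a sign, we have two observations.

**(i)** *Replacing $y_{i_j}$ by $y'_{i_j}$ preserves the sign of $u\cdot x$.* The $j$-th term changes by at most $|T_j(x)|/2$. If all terms vanish, they still do. Otherwise, as $\Gamma\ge2b$, the dominant term keeps its sign and still outweighs all the others together.

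**(ii)** *If $j$ is not dominant, replacing $i_j$ by any other index preserves the sign of $u\cdot x$.* The new $j$-th term has absolute value at most $\ell^2M^{a_j}\|x^{(j)}\|_1\le(\ell^2/\gamma)|T_j(x)|$. If all terms vanish, they still do. Otherwise, by the choice of $\Gamma$, the dominant term still outweighs the others.

*Every block must be probed.* The *differences of a round* are the vectors $z-q$, where $z$ is the answer and $q$ is another displayed tuple. We claim that for a good user and each $j$, some difference $x$ in the run has $x^{(j)}$ probing $i_j$.

Otherwise, by (i), the user obtained by replacing $y_{i_j}$ with $y'_{i_j}$ gives the same answers and also receives $p_0$. By (3) and Lemma 3.5(b), $p_0$ is not a favorite of that user. This contradicts correctness.

*Charging.* Consider a round in which a good user picks an artificial tuple $z$ and some true tuple is displayed. Let $q$ be the displayed true tuple of smallest index. Charge the round to the dominant block of $z-q$, if there is one. Some block receives at most $f=\lfloor w/b\rfloor$ charges.

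*A block with few charges is rarely probed.* Fix $j$ and all variables except $i_j$. This leaves $\ell$ equally likely users. Call a question *forced* if all $\ell$ of them would pick an artificial tuple from it. An unforced question contains a true tuple, and its *default* answer is its true tuple of smallest index.

A *history* is a sequence of questions and answers in which each question is the one the algorithm asks after the preceding answers. Let $\mathcal H$ be the set of histories such that:

- at most $N$ tuples are displayed, and at most $w$ answers are artificial;
- every forced question gets an artificial answer;
- every unforced question gets its default answer, except for at most $f$ that get artificial answers.

The set $\mathcal H$ does not depend on $i_j$. A maximal member of $\mathcal H$ is determined by the positions of its at most $f$ exceptional picks and by its at most $w$ answers to forced questions. So there are at most $(N+1)^fs^w$ maximal members, and each has at most $N$ differences.

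*Mark* every index probed by $x^{(j)}$ for a difference $x$ of a history in $\mathcal H$. At most $2(N+1)^{f+1}s^w$ indices are marked.

We show that $i_j$ is marked if $u$ is good and block $j$ receives at most $f$ charges. Consider a round in which $u$ picks an artificial tuple $z$ from an unforced question with default answer $q$. Some of the $\ell$ users would pick $q$. By (ii), either $(z-q)^{(j)}$ probes $i_j$, or the round is charged to $j$.

- If the first alternative ever occurs, take the earliest such round. The run before it, followed by this question and its default answer, belongs to $\mathcal H$. Its differences include $q-z$, so $i_j$ is marked.
- Otherwise, the whole run belongs to $\mathcal H$. Since every block must be probed, $i_j$ is again marked.

Averaging over the fixed variables and summing over $j$, we get
$$\frac14\le\Pr[u\text{ is good}]\le\frac{2b\,(N+1)^{f+1}s^w}{\ell}.$$
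Thus $N+1\ge(\ell/(8bs^w))^{1/(f+1)}$, and $N+1=O(N_0)$. □

**Proof of Theorem 4.1.** We analyze one phase.

*Steps 1–4.* These steps display only true tuples. In one attempt, the expected number of candidates better than $p$ is at most $|C|/(2c_0r)$. Given $p$, each candidate enters $Y$ with probability at most $c_0r/|C|$. So $\mathbb E|Y|\le c_0r$, and the attempt fails with probability at most $1/2$.

All attempts together therefore display $O(r)$ tuples in $O(1+r/s)$ rounds in expectation. In particular, the last set $Y$ has expected size $O(r)$. Each failure deletes a non-favorite, so the attempts always end.

After a success, $u$ lies in the interior of $P(p,Y)$, which has $O(|Y|+1)$ vertices. No point of $P(p,Y)$ is covered by a selected halfspace. By Fact A.3, each such point strictly prefers fewer than $|C|/r$ candidates to $p$.

*Step 5.* By planarity, at least $\nu/2$ vertices have degree at most 11. Set aside $d\le4$ affinely independent vertices. A greedy choice among the other vertices of degree at most 11 gives $(\nu/2-4)/12\ge\nu/30$ or more pairwise non-adjacent ones.

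There are at most $2\nu$ facets to test. This displays $O(\nu)$ tuples, in $O(\nu/s)$ rounds since $\nu>s/2$. These quantities decrease geometrically over the iterations. If no violation is found, then $u\in K'$.

Suppose that a test finds $u\cdot g>0$, where $v\cdot g\le0$ on $K'$. The vertices $v$ of $K$ with $v\cdot g>0$ were all removed, so they are pairwise non-adjacent. They form a nonempty connected set by Fact A.4, so there is exactly one, say $y$.

A vertex of the polytope $\{v\in K:v\cdot g\ge0\}$ is either $y$, a point on an edge of $K$ leaving $y$, or a vertex $v$ of $K$ with $v\cdot g=0$. In the last case $v$ has a better neighbor, which must be $y$. Thus $u\in\mathrm{Conv}(A)$, and $|A|\le12$.

*Steps 6–7.* If Locate is used, $K$ has $\nu\le s/2$ vertices. Each simplex of its triangulation is a cone over a different cell of a triangulation of the boundary. By Euler's formula there are at most $2\nu\le s$ such cells, so Lemma 3.3 applies.

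In all cases, $A$ consists of at most 40 vertices of $P(p,Y)$, so at most $1+40|C|/r$ candidates survive. The phase causes at most one disappointment, and it displays $O(r)$ tuples in $O(1+r/s)$ rounds in expectation. By (1) with $\rho=n^{1/(w+1)}$, the final scan obeys the same bounds. □

**Proof of Lemma 5.1.** The polytope $P(p,S)$ has at most $r+d$ facets, so Fact A.1 bounds the number of simplices. No tuple of $S\setminus\{p\}$ survives, because $\sigma\subseteq P(p,S)$. We may therefore assume $|C|>r$. The rest follows the sampling argument of [5, 10].

For nonempty $S\subseteq C$, let $\varphi(S)=(p,\sigma)$ be the winner and the simplex obtained from $S$. We claim that $\varphi(S\setminus\{q\})=\varphi(S)$ for all but at most $d^2$ tuples $q\in S$. Let $F_0\supset\dots\supset F_{d-1}$ be the chain defining $\sigma$. Protect $p$, and protect the tuples that give the following inequalities of $P(p,S)$:

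- for each $j<d-1$, one inequality that is tight on $F_{j+1}$ but not on all of $F_j$;
- for each $j\le d-1$, at most $d-1$ inequalities that together exclude all points of $\mathrm{aff}(F_j)$ lexicographically smaller than $v(F_j)$.

The latter exist by Helly's theorem, since the lexicographically smaller points form a convex set. The inequalities of $\Delta$ need no protection. At most $1+(d-1)+d(d-1)=d^2$ tuples are protected.

Delete an unprotected $q$. The winner is still $p$. Let $F_0'=P(p,S\setminus\{q\})$, and obtain $F'_{j+1}$ from $F'_j$ by making the $j$-th inequality of the first kind tight. By induction, $F_j\subseteq F'_j\subseteq\mathrm{aff}(F_j)$, so $F'_{j+1}$ is a facet of $F'_j$. The inequalities of the second kind give $v(F'_j)=v(F_j)$, and this point is not in $\mathrm{aff}(F_{j+1})$. Hence $\sigma$ is also a simplex of the new triangulation, which proves the claim.

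Now let $S$ be the random sample, and let $q$ be uniform in $C\setminus S$. If $q$ survives, then $\varphi(S\cup\{q\})\ne\varphi(S)$, because either $q$ beats $p$ or its inequality cuts off a vertex of $\sigma$. Given $S\cup\{q\}$, the tuple $q$ is uniform in this set. By the claim, $q$ survives with probability at most $d^2/(r+1)$. □

**Proof of Theorem 5.2.** Each phase displays $O(r^m)=O(n^{m/(m+w)})$ tuples, by Lemmas 3.3 and 5.1. At most one of its rounds contains artificial tuples. By Lemma 5.1 and (1) with $\rho=n^{1/(m+w)}$, the expected number of candidates in the final scan is at most $2+n^{m/(m+w)}$. □

**Proof of Theorem 5.3.** For the lower bound, use the database of Theorem 3.4. All users in $U$ answer a question of true tuples identically, so under a deterministic algorithm they produce at most $s^k$ runs. Inequality (2) becomes $N^ms^k\ge cn^m$. Hence the cost is $\Omega(n/s^{k/m})$, and the expected number of rounds is $\Omega(n/s^{1+k/m})$. At least one round is also needed.

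For the upper bound, choose $c_1\ge1$ such that the triangulation in Lemma 5.1 has at most $c_1r^m$ simplices. Put $r=\lfloor(s/c_1)^{1/m}\rfloor$. If $r<2d^2$, then $s$ is bounded by a constant and a scan of $D$ suffices. Otherwise run $k$ phases of LIFT, each taking at most two rounds. By (1) with $\rho=r/(2d^2)$, the final scan takes $O(1+n/s^{1+k/m})$ rounds in expectation. □

**Proof of Theorem 5.4.** We first restate the slab method [9] with a count of positive answers. Let $x\in\mathbb R^i$ be a point at which none of the nonzero affine functions used below vanishes. We claim that the signs of $h$ given affine functions at $x$ can be found with at most $i\,h^{2^{i-1}}$ sign tests, at most $i$ of which are positive.

The case $i=0$ is trivial. For $i\ge1$, write each function that involves $x_i$ as a multiple of $x_i-\psi(x_1,\dots,x_{i-1})$. The remaining functions and the differences $\psi-\psi'$ form a family of at most $h^2$ functions of $i-1$ variables. Find their signs recursively, which sorts the values $\psi$. Then test $x_i>\psi$ in decreasing order of $\psi$, stopping at the first positive answer. This determines all signs with at most $h$ further tests and at most one further positive answer, proving the claim.

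Now consider Step 2 of Algorithm 2. Let $P=P(p,S)$ and $v_0=v(P)$. The space $W=\{g:v_0\cdot g=0\}$ has dimension $d-1$. Since $v_0$ is a vertex, $W$ has a basis $g_0,\dots,g_{d-2}$ with $v\cdot g_0>0$ for all $v\in P\setminus\{v_0\}$.

Put $x_i=(u\cdot g_i)/(u\cdot g_0)$ for $1\le i\le d-2$. The affine functions of $x$ are exactly the ratios $(u\cdot g)/(u\cdot g_0)$ with $g\in W$. Each sign test on $x$ is therefore one pairwise Test, and only positive answers are disappointments.

Every simplex $\sigma$ of the triangulation has $v_0$ as a vertex, and its opposite facet lies in a facet of $P$. So a point of $P$ lies in $\sigma$ exactly when it satisfies the $d-1$ facet inequalities of $\sigma$ through $v_0$. Over all simplices, these give $h=O(r^m)$ vectors of $W$. The claim with $i=d-2$ finds the simplex containing $u$ with $O(r^\kappa)$ pairwise questions and at most $d-2$ disappointments.

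The $j$ phases thus cause at most $w$ disappointments, and each displays $O(n^{\kappa/(\kappa+j)})$ tuples. By Lemma 5.1 and (1) with $\rho=n^{1/(\kappa+j)}$, the final scan obeys the same bound in expectation. □
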